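# Accelerating Gradient Methods by the Randomness in Barzilai–Borwein Step Size Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Barzilai–Borwein (RBB) step size used with mini-batch SARAH is a secant step size times a random multiplier. Existing analyses treat the multiplier as an error. We prove that it can produce acceleration. First, multiplying the Barzilai–Borwein step by independent samples from one fixed distribution minimizes every quadratic of condition number $\kappa$ in $\tilde O(\sqrt\kappa)$ iterations, in any dimension and without tuning. Second, for a family of regression problems we find the exact curvature batch size at which the unmodified RBB rule becomes stable. Just above this threshold, sampling noise alone accelerates the method. Third, a bounded multiplier suffices asymptotically. If the step along the negative gradient is uniform among all steps that decrease the objective, the almost sure convergence factor is at most $\exp(-c/\sqrt\kappa)$ on every twice continuously differentiable strongly convex function.

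## I. Introduction

The Barzilai–Borwein (BB) rule [2] takes the reciprocal of the curvature observed along the last move as its step size. It needs no problem constants and stores one secant pair. Yang, Chen and Wang [1] measure this curvature on a random mini-batch and use the resulting RBB rule [4] inside SARAH [3]. They report that it matches or beats the best constant step size, and that it diverges when the curvature batch is too small.

Available theory explains neither observation. The analysis in [1] damps the rule until every step is at most $1/L$, and such steps need $\Omega(\kappa)$ iterations on an ill-conditioned quadratic. The deterministic BB method also has worst-case convergence factor $1-\Theta(1/\kappa)$ [7], [8]. We ask whether a rule of this kind can reach the accelerated order $\sqrt\kappa$, and we show that a random multiplier makes this possible.

Our contributions are the following.

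1) We give a fixed multiplier distribution for which the BB method needs $\tilde O(\sqrt\kappa)$ iterations on every strongly convex quadratic (Theorem 1). The bound is non-asymptotic and dimension-free. It also holds for mini-batch SARAH with sufficiently large batches.

2) For the unmodified RBB rule we identify an index $s$, proportional to the curvature batch size, that decides its behavior (Theorem 2). The rule is unstable for $s\le 1/2$, and it needs $\tilde O(\kappa^{\min\{s,1\}})$ iterations for $s>1/2$. On Gaussian data, choosing between one and two samples at random gives a rate of order $1/\sqrt\kappa$.

3) We prove that the randomly relaxed steepest descent method of Raydan and Svaiter [12] has an accelerated asymptotic rate in every dimension, and we extend this beyond quadratics (Theorem 3). This method is monotone and has no memory and no parameters.

Section II reviews earlier work, Section III states the assumptions, and Section IV describes the rules. Section V contains the results, Section VI compares them with known bounds, and Section VII concludes. All proofs are in the Appendix.

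*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $G_s$ denotes a random variable with density $g^{s-1}e^{-g}/\Gamma(s)$ on $(0,\infty)$. The positive constants $c,C$ may change between occurrences. They never depend on $\kappa$, the dimension or the sample size. $\tilde O$ hides logarithmic factors.

## II. Related Work

Raydan [5] and Dai and Liao [6] proved convergence of the BB method on quadratics by induction over the eigenvalues. Our Lemma 1 is a probabilistic version of that induction. Li and Sun [7] obtained the factor $1-1/\kappa$, and Yang and Yuan [8] determined the sharp worst-case asymptotic rate. BB steps were combined with variance reduction in [9], [4], [1], [10]. None of these guarantees is sublinear in $\kappa$.

Akaike [11] showed that steepest descent collapses onto the plane of the two extreme eigenvectors, where it converges slowly. Raydan and Svaiter [12] multiplied its step by a uniform variable on $(0,2)$, proved convergence, and observed a large speedup. The chaotic behavior behind such speedups is studied in [13], [14]. To our knowledge, no rate of better order than $1/\kappa$ has been proved for their method.

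Acceleration on quadratics is classical when the spectral interval is known. It is achieved by Chebyshev steps [15], and by random steps whose reciprocals follow the arcsine law [16]. Altschuler and Parrilo [17] extended the latter to separable functions. Pronzato and Zhigljavsky [18] and Gonzaga [19] obtain accelerated rates by maintaining estimates of the spectrum. We borrow from [16]–[18] the use of the logarithmic potential of the step distribution. Our rules neither know nor estimate the spectral interval. The use of transverse growth rates in Lemma 4 follows the approach of stochastic persistence theory [20].

## III. Problem Formulation and Background

We consider
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w),$$
with minimizer $w_*$. For $S\subset\{1,\dots,n\}$, let $P_S$ be the average of the $f_i$ with $i\in S$.

**Assumption 1.** Each $f_i$ is quadratic with Hessian $0\prec H_i\preceq\bar LI$. The Hessian $H$ of $P$ has largest eigenvalue $L$ and satisfies $H\succeq\mu I$, where $\mu>0$ and $\kappa=L/\mu\ge3$.

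We write $H_S$ for the Hessian of $P_S$ and $R(v)=v^THv/\|v\|^2$. The next assumption is used only in Theorem 2.

**Assumption 2.** Each $H_i\succeq\mu I$. There are $\beta,\Delta>0$ such that, for every unit vector $u$ and a uniform index $i$, the distribution functions of
$$u^TH_iu-\mu\qquad\text{and}\qquad (R(u)-\mu)G_\beta/\beta$$
differ everywhere by at most $\Delta$.

An example is weighted ridge regression, where $H_i=B_iz_iz_i^T+\mu I$ with independent $z_i\sim N(0,\Sigma)$. Unit weights give $\beta=1/2$. Independent weights $B_i\sim\mathrm{Beta}(\beta,\frac12-\beta)$ give any $\beta<1/2$, because $B_iG_{1/2}$ has the law of $G_\beta$. The VC inequality for slabs and sub-Gaussian covariance estimation [21] then give $\Delta=O_\beta(\sqrt{d/n})$ with probability $0.99$.

Theorem 3 uses only the following assumption.

**Assumption 3.** $P$ is strongly convex and twice continuously differentiable. We write $\kappa_*$ for the condition number of $\nabla^2P(w_*)$.

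## IV. The Algorithm

### A. Random Barzilai–Borwein Step Size

The RBB rule draws a uniform subset $S_H$ of size $b_H$ and sets $\eta_k=\gamma/\hat\theta_k$, where
$$\hat\theta_k=\frac{(w_k-w_{k-1})^T(\nabla P_{S_H}(w_k)-\nabla P_{S_H}(w_{k-1}))}{\|w_k-w_{k-1}\|^2}.\tag1$$
Our damping factor $\gamma$ is written $\gamma/b_H$ in [1].

Under Assumption 2, $\hat\theta_k-\mu$ is approximately a multiple of $G_s$ with $s=\beta b_H$. A small sampled curvature produces a long step. The net effect of these steps on a small eigenvalue is governed by the classical integral
$$\int_0^\infty\log|1-1/y|\;y^{s-1}\,dy=\frac\pi s\cot\pi s,\qquad 0<s<1,\tag2$$
which changes sign at $s=1/2$.

### B. The Proposed Methods

**Algorithm 1** (one outer loop of mini-batch SARAH with a random secant step)

*Parameters:* $m$, $b$, $b_H$, $\gamma$, a point $w_0$, and any $\eta_0\in(0,1/\mu]$, such as the exact line search step.

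1. Set $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0v_0$.
2. For $k=1,\dots,m-1$:
   - Draw a uniform subset $S$ of size $b$ and set $v_k=v_{k-1}+\nabla P_S(w_k)-\nabla P_S(w_{k-1})$.
   - Draw $S_H$ and compute $\hat\theta_k$ from (1).
   - Draw $X_k$, and set $\eta_k=\gamma/(X_k\hat\theta_k)$ and $w_{k+1}=w_k-\eta_kv_k$.
3. Return $w_m$.

All draws are independent. If some $v_k=0$, the loop returns $w_k$, and the arguments below apply up to that time.

The choice $X_k=1$ is the method of [1]. The **Gamma rule** draws $s$ uniformly from $[1/2,3/4]$ and then draws $X_k$ with the law of $G_s$.

The **uniform rule** uses exact gradients and measures curvature along the current direction. Let $v_k=\nabla P(w_k)$, and let $\bar\eta_k>0$ solve $P(w_k-\bar\eta_kv_k)=P(w_k)$. The update is
$$w_{k+1}=w_k-\eta_kv_k,\qquad \eta_k\text{ uniform on }(0,\bar\eta_k).\tag3$$

**Remark:** On a quadratic, $\bar\eta_k=2/R(v_k)$, so (3) is exactly the method of [12]. It is a secant step without delay, times a uniform multiplier.

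## V. Convergence Analysis

Under Assumption 1, Algorithm 1 satisfies
$$v_{k+1}=(I-\eta_kH)v_k+e_k,\qquad e_k=\eta_k(H-H_S)v_k,$$
where $S$ is the batch that forms $v_{k+1}$. The first lemma shows that it suffices to contract the eigenvalues below a constant multiple of the observed curvature.

**Lemma 1.** Let Assumption 1 hold, let $\zeta,r,p\in(0,1]$, and let $\Lambda\ge1$. Let $(\mathcal F_k)$ be a filtration such that $v_k$ is $\mathcal F_k$-measurable and $\eta_k$ is $\mathcal F_{k+1}$-measurable. Suppose that for $1\le k<m$, on an event $A_k\in\mathcal F_k$,
$$\mathbb E\big[|1-\lambda\eta_k|^\zeta\mid\mathcal F_k\big]\le1-\zeta r\quad\text{for all }\lambda\in[\mu,4R(v_{k-1})].\tag4$$
Put $J=\lceil\log_2\kappa\rceil$ and
$$Q=2\big[1+2(e\Lambda)^2(3Jm^4/p)^{1/\zeta}\big]^J,$$
and let $0\le\delta\le1/(3mQ)$. Then the following holds outside an event of probability at most $p$. If all $A_k$ occur, and if $\eta_kL\le\Lambda$ and $\|e_k\|\le\delta\|v_k\|$ for all $k<m$, then
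$$\|\nabla P(w_m)\|\le Q(e^{-rm}+m\delta)\|\nabla P(w_0)\|.$$

In our applications $\Lambda$ is polynomial in $\kappa m/p$ and $1/(\zeta r)$ is polynomial in $\kappa$. Then $\log Q\le C\zeta^{-1}\log\kappa\log(\kappa m/p)$. Hence the gradient is reduced by a factor $\varepsilon\le1/2$ whenever $\delta\le\varepsilon/(3mQ)$ and
$$m\ge\frac Cr\Big(\log\frac1\varepsilon+\frac{\log\kappa}\zeta\log\frac\kappa p\Big).\tag5$$

**Lemma 2.** Let $D_s(t)=\mathbb E|1-t/G_s|^\zeta-1$, where $0<\zeta\le1/4$ and $0<t\le1/2$.

(a) For $1/2\le s<1$, with an absolute constant $C$,
$$D_s(t)\le\zeta\Big[-(s-\tfrac12)t^s+C\zeta t^s+\frac{Ct}{1-s}\Big].$$

(b) For $s>1$, $D_s(t)\le-c_s\zeta t$ when $t$ is small in terms of $s$. Also, $D_1(t)/(\zeta t)\to-\infty$ as $t\to0$, uniformly in $\zeta$.

(c) The function $\psi(a)=\int_0^a\log|1-y^{-2}|\,dy$ satisfies $0<\psi(a)\le1.5/a$ for all $a>0$.

**Theorem 1.** There is an absolute constant $\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0]$, let Assumption 1 hold, and let $\varepsilon,p\in(0,1/2]$. Run Algorithm 1 with the Gamma rule and
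$$m\ge C\sqrt\kappa\log^2\!\kappa\Big(\log\frac1\varepsilon+\log^2\!\kappa\,\log\frac\kappa p\Big),$$
$$b,\,b_H\ge\min\Big\{n,\ \Big(\frac{\bar L}{\mu\varepsilon}\Big)^2\Big(\frac{\kappa m}p\Big)^{C\log^2\kappa}\Big\},$$
where $C$ depends only on $\gamma$. Then, with probability at least $1-p$,
$$\|\nabla P(w_m)\|\le\varepsilon\|\nabla P(w_0)\|.\tag6$$

**Corollary 1.** With exact gradients, the BB method with Gamma multipliers reaches (6) in $\tilde O(\sqrt\kappa)$ iterations, on every strongly convex quadratic and from every starting point.

Up to logarithms, this matches the lower bound for all randomized first-order methods [22]. The next theorem adds no artificial multiplier.

**Theorem 2.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with $X_k=1$ and $b=n$, and put $s=\beta b_H$. Below, $c$ and $C$ depend only on $\beta,b_H,\gamma$, and $\varepsilon,p\in(0,1/2]$.

(a) Let $s\le1/2$, let $\gamma>0$ be arbitrary, and suppose $\kappa\ge C$ and $\Delta\le c$. Let $z$ be a unit top eigenvector of $H$. For each $k<m$, with probability at least $1-e^{-ck}-Ck\Delta$,
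$$\|\nabla P(w_{k+1})\|\ge e^{ck}|z^T\nabla P(w_1)|.$$

(b) Let $s>1/2$. There is $\gamma_0(s)>0$ such that, if $\gamma\le\gamma_0(s)$ and $\Delta\le c\kappa^{-5/4}$, then (6) holds with probability at least $1-p$ for
$$m\ge C\kappa^{\min\{s,1\}}\big(\log(1/\varepsilon)+\log\kappa\log(\kappa/p)\big).$$

(c) Let $\beta=1/2$, and draw $b_H$ uniformly from $\{1,2\}$ at each step. If $\gamma$ is below an absolute constant and $\Delta\le c\kappa^{-5/4}$, then (6) holds with probability at least $1-p$ for
$$m\ge C\big(\sqrt\kappa\log(1/\varepsilon)+\kappa^{3/4}\log\kappa\log(\kappa/p)\big).$$

Thus, on Gaussian data, one curvature sample is unstable and two are stable. A random mixture of the two is accelerated.

We turn to the uniform rule. Its multiplier is bounded, so the iteration must create the long steps itself. We first study $H=\mathrm{diag}(\nu,1)$, where $x_k=|v_k^{(2)}/v_k^{(1)}|$ is a Markov chain. We call it the planar chain.

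**Lemma 3.** There is $\nu_0>0$ such that, for $\nu\le\nu_0$, the planar chain has a unique stationary law $\pi$ on $(0,\infty)$, and the ergodic theorem holds from every starting point. Moreover:

(a) $\pi(x\le\sqrt\nu)\ge c\sqrt\nu$.

(b) $U(\lambda)=\mathbb E_\pi\log|1-\lambda\eta|$ satisfies $U(\lambda)<U(\nu)=U(1)$ for all $\lambda\in(\nu,1)$.

Part (a) says that steps of order $1/\nu$ occur with frequency at least $c\sqrt\nu$. Part (b) says that the planar steps would damp any intermediate eigenvalue faster than the two extreme ones.

For a general quadratic, the fractions of $\|v_k\|^2$ in the eigenspaces of $H$ form a Markov chain on a simplex. Define
$$\omega=\frac{\|v\|^4}{(v^THv)(v^TH^{-1}v)}.$$

**Lemma 4.** Under rule (3), every stationary law of this chain satisfies $\mathbb E\,\omega\ge c/\sqrt{\kappa_*}$, where $c$ is absolute.

**Theorem 3.** There is an absolute constant $c>0$ such that, under Assumption 3 and for every $w_0\ne w_*$, rule (3) satisfies
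$$\limsup_{k\to\infty}\big(P(w_k)-P(w_*)\big)^{1/k}\le\exp(-c/\sqrt{\kappa_*})\quad\text{almost surely}.$$

## VI. Comparison with Related Methods

The table lists the number of iterations per constant reduction of the error.

| Step size rule | Spectral information | Objective | Iterations |
|---|---|---|---|
| Steepest descent [11], BB [7], [8] | none | quadratic | $\Theta(\kappa)$ in the worst case |
| Chebyshev [15], arcsine [16], [17] | $\mu$ and $L$ | quadratic; separable in [17] | $O(\sqrt\kappa)$ asymptotically |
| Adaptive spectral rules [18], [19] | running estimates | quadratic | $O(\sqrt\kappa)$ asymptotically |
| Gamma rule (Corollary 1) | none | quadratic | $\tilde O(\sqrt\kappa)$ |
| Uniform rule (Theorem 3) | none | $C^2$, strongly convex | $O(\sqrt{\kappa_*})$ asymptotically |

These results count iterations. The batch bound in Theorem 1 is quasi-polynomial in $\kappa$, so the theorem does not improve the component gradient complexity of tuned SARAH. The methods in Theorems 1 and 2 are not monotone. Theorem 3 does not bound the time before its rate sets in. We report no experiments.

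## VII. Conclusion

A random multiplier can change the order of convergence of a secant step size rule from $\kappa$ to $\sqrt\kappa$. The long steps responsible can come from a prescribed distribution, from the sampling noise of the RBB rule, or from the iteration itself. A finite-time version of Theorem 3 remains open, as does its analogue for the delayed BB step.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $I_j=[2^{j-1}\mu,2^j\mu]$ for $1\le j\le J$. Assign each eigenvalue to one interval containing it. Let $\Pi_j$ be the corresponding spectral projector, and let $\Pi_{\le j}=\Pi_1+\dots+\Pi_j$.

Call step $k\ge1$ *$j$-good* if $4R(v_{k-1})\ge2^j\mu$. If the step is not $j$-good, then less than half of $\|v_{k-1}\|^2$ lies on eigenvalues at least $2^{j-1}\mu$. Hence
$$\|\Pi_jv_{k-1}\|\le\|\Pi_{\le j-1}v_{k-1}\|.\tag7$$

Put $q_{a,k}(\lambda)=\prod_{i=a}^{k-1}(1-\lambda\eta_i)$. For $a\ge1$, let $E_{j,a,k}$ be the event that steps $a,\dots,k-1$ are $j$-good and $A_a,\dots,A_{k-1}$ occur. Repeated conditioning in (4) gives
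$$\mathbb E\big[|q_{a,k}(\lambda)|^\zeta1_{E_{j,a,k}}\big]\le e^{-\zeta r(k-a)}\qquad(\lambda\in I_j).$$

A polynomial $q$ of degree at most $m$ satisfies $\sup_{I_j}|q'|\le2m^2\sup_{I_j}|q|/|I_j|$ by the Markov brothers' inequality. So $\sup_{I_j}|q|$ is at most twice the maximum of $|q|$ over $2m^2+1$ equally spaced points. We apply Markov's inequality and a union bound over at most $3Jm^4$ choices of $(j,a,k)$ and grid point. With probability at least $1-p$,
$$\sup_{I_j}|q_{a,k}|\le Me^{-r(k-a)}\text{ whenever }E_{j,a,k}\text{ occurs},\qquad M=2(3Jm^4/p)^{1/\zeta}.$$

Assume this event and the hypotheses of the lemma. Let $N_j=\max_{k\le m}e^{rk}\|\Pi_{\le j}v_k\|$ and $N_0=0$. Fix $j$ and $k\ge1$, and let $a\ge1$ be minimal such that steps $a,\dots,k-1$ are all $j$-good. Put $a'=\max\{a-2,0\}$. Either $a=1$, or (7) applies to step $a-1$. In both cases
$$e^{ra'}\|\Pi_jv_{a'}\|\le\|v_0\|+N_{j-1}.$$

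Every single factor $I-\eta_iH$ has norm at most $\Lambda$. So for $a'\le i\le k$,
$$\|q_{i,k}(H)\Pi_j\|\le M_1e^{-r(k-i)},\qquad M_1=(e\Lambda)^2M.$$
Since $v_k=q_{a',k}(H)v_{a'}+\sum_{i=a'}^{k-1}q_{i+1,k}(H)e_i$, it follows that
$$N_j\le N_{j-1}+M_1(N_{j-1}+Y),\qquad Y=\|v_0\|+3m\delta N_J.$$
Iterating over $j$ gives $N_J\le(1+M_1)^JY=QY/2$. As $3m\delta Q\le1$, we obtain $N_J\le Q\|v_0\|$. The identity $\nabla P(w_m)=v_m-\sum_{k<m}e_k$ completes the proof. ∎

### B. Proof of Lemma 2

For $y>0$ and $0<\zeta\le1/4$, Taylor's formula gives
$$y^\zeta-1\le\zeta\log y+\zeta^2(\log y)^2\max\{1,y^{1/4}\}.\tag8$$

(a) Let $\ell(y)=\log|1-1/y|$. By (8) and the substitution $G_s=ty$,
$$D_s(t)\le\frac{\zeta t^s}{\Gamma(s)}\int_0^\infty\big(\ell+\zeta\ell^2\max\{1,e^{\ell/4}\}\big)y^{s-1}e^{-ty}\,dy.$$
The second summand integrates to at most $C\zeta$, uniformly in $s\in[1/2,1)$. The function $\ell$ is negative only for $y>1/2$. So replacing $e^{-ty}$ by $1$ in the first summand costs at most
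$$\int_{1/2}^\infty|\ell(y)|\min\{1,ty\}\,y^{s-1}\,dy\le\frac{Ct^{1-s}}{1-s}.$$
Now apply (2), together with $\cot\pi s\le-\pi(s-\frac12)$ and $\Gamma(s+1)\le1\le\Gamma(s)$.

(b) On $\{G_s\ge t\}$ we have $|1-t/G_s|^\zeta-1\le-\zeta t/G_s$. On the complement, the same quantity is at most $4\zeta(t/G_s)^{1/4}$. Hence
$$D_s(t)\le\zeta t\big(C_st^{s-1}-\mathbb E[G_s^{-1};G_s\ge t]\big).$$
As $t\to0$, the bracket tends to $-1/(s-1)$ if $s>1$, and to $-\infty$ if $s=1$.

(c) The integrand changes sign once, from positive to negative. Its integral over $(0,\infty)$ is zero by (2) with $s=1/2$. Thus $\psi>0$.

For $a\ge1$,
$$a\psi(a)=\sum_{j\ge1}\frac{a^{2-2j}}{j(2j-1)}\le2\log2.$$
On $(0,1)$, the function $\psi(a)=(1+a)\log(1+a)-(1-a)\log(1-a)-2a\log a$ is concave. Its tangent at $0.9$ gives $\psi(a)\le2.945-1.45a$. Hence $a\psi(a)\le2.945^2/5.8<1.5$. ∎

### C. Proof of Theorem 1

Let $\mathcal F_k$ contain everything drawn before $X_k$, and let
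$$A_k=\{|\hat\theta_k-R(v_{k-1})|\le\mu/2\}.$$
On $A_k$, every $\lambda$ in (4) gives $t=\gamma\lambda/\hat\theta_k\in[\gamma/(2\kappa),8\gamma]$. Put $l=\log(1/t)$. Averaging Lemma 2(a) over $s\in[1/2,3/4]$ yields
$$\mathbb E\big[|1-\lambda\eta_k|^\zeta\mid\mathcal F_k\big]-1\le\zeta\sqrt t\Big(-\frac c{l^2}+\frac{C\zeta}l+C\sqrt t\Big).$$
For small $\gamma_0$, the last term in the bracket is at most $c/(4l^2)$. The same holds for the middle term if $\zeta=c'/\log(2\kappa/\gamma)$ with $c'$ small. So (4) holds with $r=c_\gamma/(\sqrt\kappa\log^2\kappa)$.

Since $\Pr(X_k\le x)\le2\sqrt x$, all $X_k$ exceed $(p/8m)^2$ with probability at least $1-p/4$. On this event and the events $A_k$, we may take $\Lambda=128\kappa(m/p)^2$.

We apply Lemma 1 with $p/4$ in place of $p$ and with $\delta=\varepsilon/(3mQ)$. For a vector $v$ determined before $S$,
$$\mathbb E\|(H-H_S)v\|^2\le\bar L^2\|v\|^2/b,$$
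and the left side vanishes if $b=n$. The same holds for $S_H$. By Chebyshev's inequality, the stated batch sizes ensure that, with probability at least $1-p/2$, all $A_k$ occur and $\|(H-H_S)v_k\|\le\delta L\|v_k\|/\Lambda$ for all $k<m$. The theorem follows from (5). ∎

### D. Proof of Theorem 2

Let $\mathcal F_k$ contain everything drawn before the $k$-th curvature batch and its size. Write $R=R(v_{k-1})$ and $G=G_s$. We call the law of $\mu+(R-\mu)G/s$ the *ideal law* of $\hat\theta_k$.

If $R=\mu$, the ideal law is the true one. Otherwise the two distribution functions differ by at most $2b_H^2\Delta$. Indeed, independent sampling contributes $b_H\Delta$. Sampling without replacement adds at most $b_H^2/(2n)$, and $\Delta\ge1/(2n)$ because $G_\beta$ has no atoms. Consequently,
$$|\mathbb E_{\rm true}\phi(\hat\theta_k)-\mathbb E_{\rm ideal}\phi(\hat\theta_k)|\le2b_H^2\Delta\,\mathrm{TV}(\phi),\tag9$$
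where $\mathrm{TV}(\phi)$ is the total variation of $\phi$ on $[\mu,\infty)$.

Under the ideal law with $R>\mu$,
$$1-\lambda\eta_k=\frac{G-t}{G+h},\qquad t=\frac{s(\gamma\lambda-\mu)}{R-\mu},\qquad h=\frac{s\mu}{R-\mu}\ge\frac s\kappa.\tag{10}$$

*Parts (b) and (c).* Take $\gamma\le1/8$ and $\lambda\in[\mu,4R]$. We first verify (4) under the ideal law. Write $\bar s=\min\{s,1\}$.

*Case 1: $R\le2\mu$.* Here $0\le\lambda\eta_k\le1$, and $\mathbb E[\lambda\eta_k]\ge\gamma/2$ by Jensen's inequality. So the moment in (4) is at most $1-\zeta\gamma/2$.

*Case 2: $R>2\mu$ and $\gamma\lambda<2\mu$.* Here $h\le s$, and $|1-\lambda\eta_k|\le1$ always. On $\{G\ge h\}$,
$$0\le1-\lambda\eta_k\le1-\gamma h/(G+h).$$
Integrate over $[h,2h]$ if $s\le1$, and over $[s,s+1]$ otherwise. The moment is at most $1-c\zeta h^{\bar s}\le1-c\zeta\kappa^{-\bar s}$.

*Case 3: $\gamma\lambda\ge2\mu$.* Here $R\ge4\mu$ and $h\le t\le6s\gamma$, and the moment is at most $1+D_s(t)$. In part (b), choose $\zeta$ and $\gamma_0$ small in terms of $s$. Lemma 2 gives $D_s(t)\le-c\zeta t^{\bar s}\le-c\zeta\kappa^{-\bar s}$.

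In part (c), Cases 1 and 2 already give $r=c/\sqrt\kappa$ after averaging over $b_H$. For Case 3, let $(t,h)$ be the parameters for $s=1/2$, so that those for $s=1$ are $(2t,2h)$. On $\{G_{1/2}\le h/2\}$,
$$\Big|\frac{G_{1/2}-t}{G_{1/2}+h}\Big|^\zeta\le|1-t/G_{1/2}|^\zeta-(1-3^{-\zeta}).$$
So the moment for $s=1/2$ is at most $1+\zeta(C\zeta\sqrt t+Ct-c\sqrt h)$. For small $\gamma$, Lemma 2(b) bounds the moment for $s=1$ by $1-(C+1)\zeta t$. Their average is at most
$$1+\tfrac\zeta2\big(C\zeta\sqrt t-t-c\sqrt h\big)\le1+\tfrac\zeta2\big(C^2\zeta^2/4-c\sqrt h\big).$$
Thus (4) holds with $\zeta=c\kappa^{-1/4}$ and $r=c\kappa^{-1/2}$.

The function $|1-\gamma\lambda/\theta|^\zeta$ has total variation at most $2\kappa^{1/4}$ on $\theta\ge\mu$. In both parts, $\zeta r\ge c/\kappa$. By (9) and the bound on $\Delta$, inequality (4) holds for the true law with $r/2$ in place of $r$. Lemma 1, with $\Lambda=\kappa$ and $\delta=0$, and (5) prove (b) and (c).

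*Part (a).* Take $\lambda=L$ in (10), and suppose $\gamma\kappa\ge2$. Then $t\ge t_0=s\gamma/2$ and $h=t/(\gamma\kappa-1)$.

For $s\le1/2$, the variable $\sqrt G$ has a decreasing density. Its law is therefore a mixture of uniform laws on intervals $(0,A)$. By Lemma 2(c),
$$\mathbb E\log|1-t/G|>0\quad\text{for every }t>0.$$
This expectation is continuous in $t$, and $\mathbb E(G/|G-t|)^{1/4}\to0$ as $t\to\infty$. We use (8) on a compact range of $t$ and Jensen's inequality beyond it. This gives a $\zeta\in(0,1/4]$ with
$$\sup_{t\ge t_0}\mathbb E(G/|G-t|)^\zeta<1.$$

The density of $G/t$ on $[1/2,2]$ is bounded uniformly in $t$. Hence $\mathbb E(t/|G-t|)^\zeta\le C$. Since $(G+h)^\zeta\le G^\zeta+h^\zeta$, for large $\kappa$ the ideal law satisfies
$$\mathbb E|1-L\eta_k|^{-\zeta}\le1-c,\qquad\Pr(|1-L\eta_k|<\Delta)\le C\Delta.$$
Both bounds also hold when $R=\mu$, where $|1-L\eta_k|=\gamma\kappa-1$.

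Let $\rho_k=\max\{|1-L\eta_k|,\Delta\}$. By (9), the true law satisfies
$$\mathbb E[\rho_k^{-\zeta}\mid\mathcal F_k]\le1-c+C\Delta^{1-\zeta}\le1-c/2,$$
and the truncation is active with conditional probability at most $C\Delta$. Markov's inequality gives $\prod_{i=1}^k\rho_i\ge e^{ck}$, except with probability $e^{-ck}$. The claim follows from $z^Tv_{k+1}=z^Tv_1\prod_{i=1}^k(1-L\eta_i)$. ∎

### E. Proof of Lemma 3

Throughout, $\nu$ is sufficiently small, constants are absolute, and $o(\cdot)$ refers to $\nu\to0$. Given $x$, put $\theta=(\nu+x^2)/(1+x^2)$. The next state is $|y|$, where
$$y=x\,\frac{1-\eta}{1-\nu\eta},\qquad\eta\text{ uniform on }(0,2/\theta).$$
On its range, $y$ has density
$$\frac{q(1-\nu)}{(1-\nu y/x)^2},\qquad q=\frac\theta{2x}\le\frac\nu{2x}+\frac14.\tag{11}$$

*Step 1: the stationary law.* We have $|1-\nu\eta|\le1$ and $\mathbb E|1-\eta|^{-0.9}\le10\,\theta^{0.9}$. Therefore
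$$\mathbb E\big[|y|^{-0.9}\mid x\big]\le10\big(\nu^{0.9}x^{-0.9}+1\big).$$
Next, $x|1-\eta|\le2(x+1/x)$ and $\mathbb E|1-\nu\eta|^{-1/4}\le C$. As $x\to\infty$ and $\nu\to0$, we also have $\mathbb E|y/x|^{1/4}\to4/5$. Hence
$$\mathbb E\big[|y|^{1/4}\mid x\big]\le0.9\,x^{1/4}+C(1+x^{-0.9}).$$

By (11), the transition law is continuous in $x$ in total variation. The two drift inequalities therefore give a stationary law [23], and every stationary law satisfies
$$\mathbb E\big[x^{1/4}+x^{-0.9}\big]\le C.\tag{12}$$

The density of $|y|$ is positive on $(0,x)$. It is positive on all of $(0,\infty)$ when $\theta<2\nu$. So every stationary law is equivalent to Lebesgue measure, and the stationary law is unique. Birkhoff's theorem applies from almost every start. It then applies from every start, because the first transition has a density.

By (12), a fixed compact subset of $(0,\infty)$ has probability at least $1/2$. From that set, (11) is at least $c$ on $(0,\sqrt\nu)$. This proves (a).

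*Step 2: two averages.* By (12), the laws $\pi$ are tight as $\nu\to0$. Any limit is stationary for the transition in which $y$ is uniform on $(-x-2/x,\,x)$. Such a limit is a mixture of uniform laws on intervals $(0,A)$. Its density is at most
$$\mathbb E\frac x{1+x^2}\le\sup_{A>0}\frac{\log(1+A^2)}{2A}\le\frac5{12}.$$
The last inequality needs checking only at $A=(6+\sqrt{11})/5$, the local minimum of $5A/6-\log(1+A^2)$.

Under the limit law, a nonincreasing function $g$ thus has mean at most $\frac5{12}\int_0^{12/5}g$. This bound is below $0.306$ for $g=1/(2+x^2)$, and below $0.281$ for $g=\log\max\{x^{-2},1/4\}$. Since (12) gives uniform integrability, for small $\nu$ we have
$$\mathbb E_\pi\frac1{2+x^2}\le0.31,\qquad\mathbb E_\pi\log\max\{x^{-2},1/4\}\le0.29.\tag{13}$$

*Step 3: the potential near zero.* Define
$$\Xi(\sigma)=\mathbb E_\pi\log|1-\sigma^2/x^2|,\qquad\sigma_t^2=\frac{t-\nu}{1-t}.$$
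We claim that, uniformly in $0<\sigma\le2$,
$$\Xi(\sigma)\le0.47\sigma^2+o(\sqrt\nu),\qquad\text{and that}\qquad\frac1\nu\int_\nu^{2\nu}\Xi(\sigma_t)\,dt\ge-o(\sqrt\nu).\tag{14}$$
By stationarity, we may replace $x$ by $y$ in $\Xi$ and condition on $x$.

The event $x<\nu^{3/4}$ has probability $O(\nu^{0.675})$ by (12). We have $\log|1-\sigma^2/y^2|\le2\log^+(2/|y|)$, and every moment of this bound is bounded uniformly in $\nu$. By Hölder's inequality, the event contributes $o(\sqrt\nu)$ to the upper bound. For each fixed $y$, the average of $\log|1-\sigma_t^2/y^2|$ over $t\in(\nu,2\nu)$ is at least $-C$. So the event contributes at least $-o(\sqrt\nu)$ to the lower bound.

Now let $x\ge\nu^{3/4}$, and put $Y=x/(2\nu)\ge\nu^{-1/4}/2$. Within $(-Y,Y)$, the range of $y$ is an interval $(-B,x)$ with
$$B\ge\min\{Y,\ x(2/\theta-1)\}.$$
On this interval, (11) equals $q(1+O(\nu+|y|/Y))$, and $q\le1$. For $|y|\ge Y$, the integrand is $O(\sigma^2/Y^2)$. Hence
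$$\mathbb E\big[\log|1-\sigma^2/y^2|\mid x\big]=q\sigma\big(\psi(x/\sigma)+\psi(B/\sigma)\big)+O\Big(\nu+\frac{\sigma^2}Y\log\frac Y\sigma\Big).$$
The error is $O(\nu)+o(1)\sigma^2$, as one sees by treating $\sigma<\nu$ and $\sigma\ge\nu$ separately. By Lemma 2(c), the main term is nonnegative and at most
$$1.5\,\sigma^2q\Big(\frac1x+\frac1B\Big)\le1.5\,\sigma^2\Big(\frac1{2+x^2-\nu}+\frac\nu{x^2}+\frac1Y\Big).$$
By (12), $\mathbb E_\pi[\nu/x^2;\,x\ge\nu^{3/4}]=O(\nu^{0.175})$. Together with (13), this proves (14).

*Step 4: intermediate eigenvalues.* Let $V(t)=\mathbb E_\pi\log|1-t/\theta|$, and let $K=\mathbb E_\pi\log(1+\nu/x^2)=o(1)$. Then
$$U(\lambda)=\frac1{2\lambda}\int_0^{2\lambda}V(t)\,dt,$$
and for $t<1$,
$$V(t)+K=\log(1-t)+\mathbb E_\pi\log\Big|1-\frac{t-\nu}{(1-t)x^2}\Big|.\tag{15}$$
The last expectation is nonnegative for $t\le\nu$. By part (a), it is at least $c\sqrt\nu$ for $t\le\nu/2$. With the lower bound in (14), this gives
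$$U(\nu)+K\ge c\sqrt\nu.$$

The upper bound in (14) and (15) now imply
$$V(t)-U(\nu)\le g(t):=\log(1-t)+\frac{0.47\,t}{1-t}\qquad(2\nu\le t\le3/4).$$
The function $g$ is first negative and then positive, and $\int_0^{3/4}g<-0.104$. For $t\in[3/4,1]$ we have $|1-t/\theta|\le\max\{x^{-2},1/4\}$. On that interval, (13) gives $V(t)-U(\nu)\le0.3$. Since $0.3/4<0.104$,
$$W(\lambda):=2\lambda\big(U(\lambda)-U(\nu)\big)=\int_{2\nu}^{2\lambda}\big(V(t)-U(\nu)\big)\,dt<0\qquad(\nu<\lambda\le1/2).$$

Because $\theta\le1$, the function $V$ increases on $[1,2]$. Thus $W$ is convex on $[1/2,1]$. Stationarity of the integrable variable $\log x$ gives $U(1)=U(\nu)$, so $W(1)=0$. Therefore $W<0$ on $[1/2,1)$ as well. ∎

### F. Proof of Lemma 4

The set of eigenvalues with positive weight is almost surely unchanged by a step. By decomposing the stationary law, we may assume this set is fixed. Rescale it so that its largest element is $1$. Its smallest element is then some $\nu\ge1/\kappa_*$.

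If $\nu>\nu_0$, then $\omega\ge\nu>\nu_0$ in every state.

If $\nu\le\nu_0$ and the set has two elements, then $\omega\ge1/4$ on $\{x\le\sqrt\nu\}$. Lemma 3(a) gives the claim.

It remains to exclude the case in which $\nu\le\nu_0$ and intermediate eigenvalues $\lambda_j$ are present. Let $x$ be the ratio of the norms of the top and bottom components. Let $\iota>0$ be the total intermediate weight divided by the total extreme weight. We show that, from every such state, $\iota_k\to0$ with positive probability.

*Reaching the plane.* Repeated steps $\eta=1/2$ make all other components arbitrarily small relative to the bottom one, without annihilating any. After enough of them, apply $\eta=1/\lambda_j$ once for each intermediate eigenvalue. These steps lie in $(0,2/R)$, because $R$ stays below $2\nu$. The resulting state has $\iota=0$ and $x=\bar x\in(0,\infty)$. Every neighborhood of this finite step sequence has positive probability. So, with positive probability, the chain reaches states with $\iota$ arbitrarily small and $x$ arbitrarily close to $\bar x$.

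*Staying near the plane.* Run the planar chain from $x$, and use its steps to define
$$Z_k=\frac{\max_j\prod_{i<k}(1-\lambda_j\eta_i)^2}{\min_{\lambda\in\{\nu,1\}}\prod_{i<k}(1-\lambda\eta_i)^2},\qquad Z=\sum_{k\ge0}Z_k.$$
By Lemma 3(b), $Z_k$ decays exponentially almost surely, so $Z<\infty$. Moreover $Z\le1+Z_1Z'$, where $Z'$ is the same sum restarted at time $1$. The variable $Z_1$ is tight for $x$ near $\bar x$, and the law of $Z'$ is continuous in $x$ in total variation. So there is $A$ with $\Pr_x(Z\le A)\ge1/2$ for all $x$ near $\bar x$.

Couple the steps of the full chain and the planar chain maximally at each time. While all steps agree, the extreme components of the two chains agree, and $\iota_k\le\iota_0Z_k$. The two Rayleigh quotients then differ by at most $\iota_k$. So the two uniform step laws differ by at most $\iota_k/\nu$ in total variation.

The probability of a first disagreement at some time $k$ with $\sum_{i\le k}Z_i\le A$ is therefore at most $\iota_0A/\nu$. For small $\iota_0$, with positive probability the steps agree forever and $\iota_k\to0$.

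This contradicts stationarity. Indeed, for every $\delta>0$,
$$\Pr(\iota_k\to0)\le\liminf_k\Pr(\iota_k\le\delta)=\Pr(\iota_0\le\delta),$$
and the right side tends to zero with $\delta$. ∎

### G. Proof of Theorem 3

Write $F_k=P(w_k)-P(w_*)$ and $\eta_k=\xi_k\bar\eta_k/2$, where the $\xi_k$ are independent and uniform on $(0,2)$. Almost surely $F_k>0$ for all $k$.

First let $P$ be quadratic. Then
$$F_{k+1}/F_k-1=-\xi_k(2-\xi_k)\,\omega_k,\qquad\mathbb E[\xi_k(2-\xi_k)]=2/3.$$
For each $\xi_k\ne1$, the update is continuous on the compact simplex. The function $\omega$ is continuous as well. Hence every weak limit of expected occupation measures, over horizons tending to infinity and from arbitrary starting points, is stationary. Lemma 4 therefore gives an integer $N$ such that, from every start,
$$\mathbb E\sum_{k<N}(F_{k+1}/F_k-1)\le-2cN/\sqrt{\kappa_*}.\tag{16}$$

Now let $P$ satisfy Assumption 3. The iterates remain in the initial level set, where the Hessian is bounded. By convexity, a step with $\xi_k\in[1/2,3/2]$ achieves at least a quarter of the decrease of exact line search. Such a step reduces $F_k$ by a fixed factor. Hence $w_k\to w_*$ almost surely.

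As $\rho\to0$, the function $\rho^{-2}(P(w_*+\rho z)-P(w_*))$ converges in $C^2$ on compact sets to $\frac12z^T\nabla^2P(w_*)z$. Take $N$ from (16) for this quadratic. Consider any starting points that approach $w_*$ with converging directions. For almost every $(\xi_0,\dots,\xi_{N-1})$, the roots $\bar\eta_k$, the rescaled iterates and the ratios $F_{k+1}/F_k$ converge to those of the quadratic. The ratios lie in $[0,1]$. By bounded convergence and compactness of the sphere, (16) holds with $c$ in place of $2c$ for all starts in a punctured neighborhood of $w_*$.

The block sums
$$T_j=\sum_{k=jN}^{(j+1)N-1}(F_{k+1}/F_k-1)$$
lie in $[-N,0]$. Almost surely, their conditional means are eventually at most $-cN/\sqrt{\kappa_*}$. The strong law for bounded martingale differences, the inequality $\log y\le y-1$, and the monotonicity of $F_k$ give
$$\limsup_{k\to\infty}\frac1k\log F_k\le-\frac c{\sqrt{\kappa_*}}\quad\text{almost surely}.\qquad∎$$

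## References

[1] Z. Yang, Z. Chen, C. Wang, "Accelerating mini-batch SARAH by step size rules," arXiv:1906.08496, 2019.

[2] J. Barzilai, J. M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, 1988.

[3] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[4] Z. Yang, C. Wang, Z. Zhang, J. Li, "Random Barzilai–Borwein step size for mini-batch algorithms," *Eng. Appl. Artif. Intell.*, 2018.

[5] M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method," *IMA J. Numer. Anal.*, 1993.

[6] Y.-H. Dai, L.-Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method," *IMA J. Numer. Anal.*, 2002.

[7] D. Li, R. Sun, "On a faster R-linear convergence rate of the Barzilai–Borwein method," arXiv:2101.00205, 2021.

[8] S. Yang, Y.-X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.

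[9] C. Tan, S. Ma, Y.-H. Dai, Y. Qian, "Barzilai–Borwein step size for stochastic gradient descent," *NeurIPS*, 2016.

[10] B. Li, L. Wang, G. B. Giannakis, "Almost tune-free variance reduction," *ICML*, 2020.

[11] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, 1959.

[12] M. Raydan, B. F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Comput. Optim. Appl.*, 2002.

[13] L. Pronzato, H. P. Wynn, A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[14] K. van den Doel, U. Ascher, "The chaotic nature of faster gradient descent methods," *J. Sci. Comput.*, 2012.

[15] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

[16] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, 2017.

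[17] J. M. Altschuler, P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[18] L. Pronzato, A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Comput. Optim. Appl.*, 2011.

[19] C. C. Gonzaga, "On the worst case performance of the steepest descent algorithm for quadratic functions," *Math. Program.*, 2016.

[20] M. Benaïm, S. J. Schreiber, "Persistence and extinction for stochastic ecological models with internal and external variables," *J. Math. Biol.*, 2019.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[23] S. Meyn, R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.
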